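# When Are Convolutional Gaussian Processes Universal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional Gaussian processes are known to be nonparametric, but not universal on the space of all images. We determine when they are universal on a smooth family of images with $d$ degrees of freedom, drawn from a Gaussian process latent variable model. Suppose that a patch has $E$ pixels and covers at most half of the image. For any non-zero patch weights, universality has probability one if $d<E$, probability strictly between zero and one if $d=E$, and probability zero if $d>E$. Our main contribution is the result below the threshold: every continuous function is *exactly* a weighted sum of the responses of one continuous patch function. If the image also contains enough disjoint patches, this representation preserves smoothness, and a convolutional Matérn prior attains the minimax rate for arbitrary Hölder targets.

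## 1 Introduction

A convolutional Gaussian process (GP) applies one random function to all patches of an image and adds up the weighted responses. Van der Wilk, Rasmussen and Hensman [1] introduced the model and established two facts about its capacity. The kernel is not universal, since some sets of images have a singular kernel matrix. It is nevertheless nonparametric, since other sets give matrices of arbitrarily large rank. Later work described the function spaces and spectra of convolutional kernels in much more detail, and gave learning rates for targets that are themselves sums of patch functions [2, 3, 4].

These results leave open how much is lost on the images that actually occur, which are often thought to lie near a set of low dimension [5]. In this work we locate the dimension at which the convolutional structure starts to restrict the functions that can be learned. For generic smooth families of images, it is the number of pixels in a patch. Below this dimension, we strengthen infinite rank to exact representation of all continuous functions. At and above it, we find failures of universality that no finite kernel matrix need reveal. We make no additive assumption on the target, and we allow overlapping patches with any non-zero weights.

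## 2 Background

### 2.1 Convolutional kernels

Number the pixels in raster order, with colour channels interleaved. A patch is then a translate of a fixed window $S\subset\mathbb Z$ with $|S|=E$:
$$
\mathbf x^{[p]}=(x_{p+a})_{a\in S},\qquad p\in\mathcal P\subset\mathbb Z .
$$
We discard positions with zero weight and pixels that lie in no remaining patch. So there are $P\ge1$ weights $w_p\neq0$, and the pixels are indexed by $I=\mathcal P+S$, with $D=|I|$. We shift the labels so that $\min\mathcal P=0$. This notation covers strides, dilations and colour patches.

The model of [1] is $f(\mathbf x)=\sum_pw_pg(\mathbf x^{[p]})$ with $g\sim\mathcal{GP}(0,k_g)$. Its kernel is
$$
k_f(\mathbf x,\mathbf x')=\sum_{p,q}w_pw_q\,k_g(\mathbf x^{[p]},\mathbf x'^{[q]}).
$$
A continuous kernel on a compact set is *universal* if its reproducing kernel Hilbert space (RKHS) is dense in the continuous functions [6]. We assume that $k_g$ is universal on every compact subset of $\mathbb R^E$, as RBF and Matérn kernels are.

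### 2.2 Images from a latent variable model

Let $\Omega\subset\mathbb R^m$ be compact, and let a smooth map $\phi:\mathbb R^m\to\mathbb R^D$ generate the images $\phi(t)$, $t\in\Omega$. Write $\pi_p(t)=\phi(t)^{[p]}$, and let $Z=\bigcup_p\pi_p(\Omega)$ be the set of patches that occur. Define $T:C(Z)\to C(\Omega)$, and its adjoint on finite signed measures, by
$$
Tg=\sum_pw_p\,g\circ\pi_p,\qquad T^*\mu=\sum_pw_p\,\mu\circ\pi_p^{-1}.
$$
We say that $k_f$ is *universal along $\phi$* if $k_f(\phi(t),\phi(t'))$ is universal on $\Omega$. For injective $\phi$, this means universality on the image set $\phi(\Omega)$. The RKHS of this kernel is the image under $T$ of the RKHS of $k_g$. Universality along $\phi$ is therefore equivalent to $T$ having dense range, and hence to $T^*$ being injective.

We model generic images with a GP latent variable model [7]:
$$
\phi=\phi_0+\xi,\qquad \xi_j\overset{iid}{\sim}\mathcal{GP}\big(0,\varepsilon^2e^{-|t-t'|^2/2\ell^2}\big),\quad j\in I. \tag{1}
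$$
The smooth mean $\phi_0$ and the numbers $\varepsilon,\ell>0$ are arbitrary. Taking $\phi_0$ to be the identity gives an arbitrarily small smooth deformation of a given set of images.

### 2.3 Superpositions and embeddings

Sums like $Tg$ have a long history. The theorems of Kolmogorov and Ostrand represent all continuous functions by such sums, and Lorentz showed that a single outer function is enough [8, 9, 10]. Their inner maps are specially constructed and are not smooth. For smooth inner maps that reduce dimension, the classical results are negative [11, 12].

Embedding theorems give positive results for smooth maps. If $\Omega$ has dimension $d$ and $2d<E$, a generic patch determines the image [13]. Barański, Gutman and Śpiewak [14] reach $d<E$, but obtain injectivity only outside a null set of a measure fixed in advance. That does not give uniform approximation. Between these two bounds, every individual patch map can have self-intersections that survive perturbation, so the patches have to be used together.

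We do this by repeatedly removing points that some patch identifies uniquely. The device is due to Sternfeld [15] and to Sproston and Strauss [16], who used it for sums of function algebras. We adapt it to a shared patch function, and prove that for generic overlapping patches it stops after a bounded number of steps.

## 3 The patch size is the threshold for universality

**Theorem 1.** *Let $\Omega=[0,1]^d$ with $d\geq1$, and draw $\phi$ from (1). The probability that $k_f$ is universal along $\phi$ is*

- *one, if $d<\min(E,D/2)$;*
- *zero, if $d>E$;*
- *strictly between zero and one in all remaining cases.*

When $2E\le D$, the only remaining case is $d=E$. We first treat small dimensions, then large and critical ones, and finally turn to learning rates.

**Counting coincidences.** We will use the following form of Bulinskaya's lemma [17]. Dimension always means upper box dimension.

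**Claim 1.** *Let $O$ be an open subset of a Euclidean space. Let $Y:O\to\mathbb R^k$ be a Gaussian field with smooth paths, such that $\operatorname{Cov}Y(\theta)$ is continuous and nonsingular. If $A$ is a bounded set of dimension less than $k$, then almost surely $Y$ has no zero in $A\cap O$.*

*Proof.* By countable unions, it suffices to consider a closed ball $B\subset O$ and the event that $Y$ is $L$-Lipschitz on $B$. For some $a<k$, we can cover $A\cap B$ by at most $C\delta^{-a}$ balls of radius $\delta$ centred in $A\cap B$. A zero forces $|Y|\le L\delta$ at one of the centres. The densities of $Y(\theta)$ are uniformly bounded for $\theta\in B$, so this has probability at most $C'\delta^{k-a}$. Let $\delta\to0$. ∎

Under (1), the values and gradients of all pixels at distinct points $t_1,\dots,t_n$ have a nonsingular joint Gaussian law. Indeed, the pixels are independent. For one pixel, the variance of $\sum_i(a_i\xi_j(t_i)+b_i\cdot\nabla\xi_j(t_i))$ is the integral of
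$$
\Big|\sum_i(a_i+\mathrm i\,b_i\cdot\omega)e^{\mathrm i\omega\cdot t_i}\Big|^2
$$
against a positive spectral density. It vanishes only if all coefficients do. Claim 1 therefore applies to any list of linearly independent linear equations in these values and gradients.

### 3.1 Exact representation below the threshold

Here $\Omega$ need not be a manifold, and $d$ need not be an integer. Put $w_{\min}=\min_p|w_p|$ and $\kappa=\|w\|_1/w_{\min}$.

**Theorem 2.** *Let $\Omega$ be compact, of dimension $d<\min(E,D/2)$, and put $n_0=\lfloor E/(E-d)\rfloor$. Almost surely, $\phi$ is injective on $\Omega$, and for every $f\in C(\Omega)$ there is a $g\in C(Z)$ with*
$$
f(t)=\sum_pw_p\,g\big(\phi(t)^{[p]}\big)\quad\text{for all }t\in\Omega,\qquad
\|g\|_\infty\le\frac{(1+\kappa)^{n_0}}{\|w\|_1}\,\|f\|_\infty .
$$

The bound is deterministic, and does not depend on the size $\varepsilon$ of the deformation.

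For $A\subset\Omega$, call $t\in A$ *exposed in $A$ through $p$* if
$$
\pi_p(t)\ne\pi_q(t')\quad\text{for all }(t',q)\in(A\times\mathcal P)\setminus\{(t,p)\}.
$$
Thus the patch occurs nowhere else among the images from $A$, including elsewhere in the same image. Join two distinct points $t,t'\in\Omega$ if $\pi_p(t)=\pi_q(t')$ for some $p,q$. We call the connected components of this graph *clusters*.

**Claim 2.** *If $d<E$, then almost surely every cluster has at most $n_0$ points.*

*Proof.* Put $n=n_0+1$. A larger cluster contains distinct points $t_1,\dots,t_n$ such that each $t_i$ with $i\ge2$ is joined to an earlier one. There are finitely many choices for the earlier indices and the patch positions involved. Fix one choice.

The link for $t_i$ imposes $E$ equations. They involve $E$ distinct pixels of $\phi(t_i)$, none of which occurs in the earlier links. So we have $(n-1)E$ independent equations on $\Omega^n$, which has dimension at most $nd$. Since $n>E/(E-d)$, we have $(n-1)E>nd$, and Claim 1 applies. ∎

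**Claim 3.** *If $2d<D$, then almost surely every non-empty finite set $A\subset\Omega$ has a point exposed in $A$.*

*Proof.* Suppose $\{t_1,\dots,t_n\}$ has none. For each $(i,p)$ there is then an $(i',p')\ne(i,p)$ with $\pi_p(t_i)=\pi_{p'}(t_{i'})$. There are countably many choices of $n$ and of such an assignment. Fix one.

Overlaps make these equations dependent, so we count them pixel by pixel. Form a graph on $\{1,\dots,n\}\times I$, with an edge between $(i,p+a)$ and $(i',p'+a)$ for each $(i,p)$ and each $a\in S$. It has no loops, and no vertex is isolated, because $I=\mathcal P+S$. It therefore has at most $nD/2$ components, and a spanning forest has at least $nD/2$ edges.

Each edge says that two pixel values agree, and the equations of a forest are linearly independent. As $nD/2>nd$, Claim 1 applies. ∎

Claim 3 has two immediate consequences. Applied to pairs, it shows that $\phi$ is injective. Applied to the support of a non-zero measure $\mu=\sum_ia_i\delta_{t_i}$, it shows that $T^*\mu\ne0$. Universality of $k_g$ then gives
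$$
\mathbf a^\top\mathbf K_{\mathbf{ff}}\,\mathbf a=\iint k_g\,d(T^*\mu)\,d(T^*\mu)>0. \tag{2}
$$

*Proof of Theorem 2.* Work on the event where both claims hold. Let $A_0=\Omega$, and obtain $A_{k+1}$ by removing from $A_k$ all points exposed in $A_k$.

For a cluster $\Gamma$, a point exposed in $A_k\cap\Gamma$ is also exposed in $A_k$. By Claims 2 and 3, every non-empty $A_k\cap\Gamma$ loses a point at each step. Hence $A_{n_0}=\emptyset$.

All the sets involved are Borel. If $A_k$ is $\sigma$-compact, then so is
$$
\bigcup_q\{(t,t')\in A_k^2:\ \pi_p(t)=\pi_q(t'),\ (t,p)\ne(t',q)\}.
$$
Its first projection, the set of points not exposed through $p$, is again $\sigma$-compact. Intersecting over $p$ shows the same for $A_{k+1}$.

Let $\mu$ be a finite signed measure on $\Omega$, and let $\mu_k$ be its restriction to $A_k$. Split $A_k\setminus A_{k+1}$ into finitely many Borel pieces, according to the smallest exposing position $p$ and the sign in a Hahn decomposition of $\mu$.

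Take a compact subset $F$ of a piece labelled $p$. For $t'\in A_k$, we have $\pi_q(t')\in\pi_p(F)$ exactly when $q=p$ and $t'\in F$. It follows that
$$
(T^*\mu_k)(\pi_p(F))=w_p\,\mu(F),
$$
and that the sets $\pi_p(F)$ from different pieces are disjoint. Inner regularity now gives, in total variation norm,
$$
\|T^*\mu_k\|\ge w_{\min}\,|\mu|(A_k\setminus A_{k+1}).
$$
With $s_k=|\mu|(\Omega\setminus A_k)$, we obtain
$$
w_{\min}(s_{k+1}-s_k)\le\|T^*\mu_k\|\le\|T^*\mu\|+\|w\|_1s_k .
$$
Since $s_0=0$ and $s_{n_0}=\|\mu\|$, solving the recursion yields
$$
\|\mu\|\le C_0\|T^*\mu\|,\qquad C_0=\frac{(1+\kappa)^{n_0}-1}{\|w\|_1}.
$$
For a bounded operator between Banach spaces, this inequality implies that the image of the open unit ball contains the open ball of radius $1/C_0$ [18, Theorem 4.13]. The constant in the theorem is strictly larger than $C_0$, so the result follows. ∎

### 3.2 What happens in higher dimensions?

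From now on $\Omega=[0,1]^d$. Call $h\in C(\Omega)$ *invisible* if $\int_\Omega h\,Tg\,dt=0$ for every continuous $g$. With uniformly distributed latent points, the best convolutional predictor of an invisible target under squared loss is zero. In particular, a non-zero invisible function rules out universality.

Above the threshold we count derivatives. This idea goes back to Hilbert and Ostrowski [19], and non-density results under weaker smoothness assumptions appear in [11, 12]. We include the short argument to show that Theorem 2 is sharp, and claim no novelty for it.

**Claim 4.** *If $d>E$, then for every smooth $\phi$ the invisible functions form an infinite-dimensional space.*

*Proof.* Choose $r$ with $\binom{r+d}{d}>P\binom{r+E}{E}$. For smooth $g$, the chain rule gives smooth matrices $M_p(t)$, independent of $g$, such that
$$
\big(\partial^\alpha(g\circ\pi_p)(t)\big)_{|\alpha|\le r}=M_p(t)\,\big((\partial^\gamma g)(\pi_p(t))\big)_{|\gamma|\le r}.
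$$
Placed side by side, they form a matrix $M(t)$ with more rows than columns. Near an interior point where its rank is largest, the rank is constant. On a small open set $V$ there is thus a smooth, nowhere zero row vector $a(t)$ with $a(t)M(t)=0$.

The operator $\mathcal L=\sum_\alpha a_\alpha\partial^\alpha$ annihilates every $g\circ\pi_p$ on $V$. For $\eta\in C_c^\infty(V)$, integration by parts shows that $\mathcal L^*\eta$ is orthogonal to $Tg$ for smooth $g$. Uniform approximation extends this to continuous $g$.

The operator $\mathcal L$ is non-zero on every ball in $V$, so each ball supports some $\mathcal L^*\eta\ne0$. Disjoint balls give independent functions. ∎

The non-universality result of [1] is the case $d=D>E$ with $\phi$ the identity. For $E<d<D/2$, equation (2) shows that almost surely every kernel matrix at distinct points is nonsingular. The failure of universality then cannot be detected by a singular design.

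At $d=E$ neither counting argument applies, and both outcomes survive perturbation.

**Claim 5.** *Each of the following holds for all smooth $\phi$ in some non-empty open subset of $C^1(\Omega;\mathbb R^D)$.*

1. *If $d\le E$, the operator $T$ is onto.*
2. *If $2d\ge D$, the map $\phi$ is not injective.*
3. *If $d=E$, the invisible functions form an infinite-dimensional space.*

*Proof.* (1) Let $\phi_*(t)_j=Rj+\sum_{c=1}^dj^{c-1}t_c$ for $j\in I$. The linear part of each patch map is a Vandermonde matrix of rank $d$. For large $R$, the sets $\pi_p(\Omega)$ are pairwise disjoint. Because $\Omega$ is compact and convex, injectivity and disjointness persist under small $C^1$ perturbations. Given $f$, set $g=f\circ\pi_0^{-1}/w_0$ on $\pi_0(\Omega)$ and $g=0$ on the rest of $Z$.

(2) Choose $D\times d$ matrices $B_1,B_2$ such that $[B_1,-B_2]$ has rank $D$. Let $\phi_*$ be smooth and equal to $B_i(t-t_i)$ near two distinct interior points $t_1,t_2$. The map $(t,t')\mapsto\phi_*(t)-\phi_*(t')$ vanishes at $(t_1,t_2)$ and has surjective derivative there. Such a zero persists under small $C^1$ perturbations.

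(3) This requires a longer construction, given in Appendix A. ∎

Part 1 with $d=1$ also recovers the infinite rank result of [1].

*Proof of Theorem 1.* For fixed continuous $f$ on $\Omega$ and $g$ on $\mathbb R^E$, the condition $\|Tg-f\|_\infty<1/n$ is open in $\phi$. Take the union over $g$, then intersect over $n$ and a countable dense set of $f$. This shows that universality is a Borel event. The first two cases of the theorem are Theorem 2 and Claim 4.

The support of a Gaussian law on a separable Banach space is its mean plus the closure of its RKHS [20]. The RKHS of the RBF kernel contains all products of $e^{-|t|^2/2\ell^2}$ with a polynomial, and these are dense in $C^1(\Omega)$. So (1) gives positive probability to every non-empty $C^1$-open set.

In the remaining cases $d\le E$, so universality has positive probability by Claim 5(1). Also $2d\ge D$ or $d=E$, so its failure has positive probability by Claim 5(2) or 5(3). ∎

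### 3.3 Smooth patch responses and learning rates

Exact representation could be of little use if a smooth target needed a very rough patch function. We now show that this does not happen when the image is large enough.

For $\beta>0$, let $C^\beta$ consist of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest of which are Hölder with exponent $\beta-\lceil\beta\rceil+1$. On $\Omega$ we use restrictions of such functions, with the quotient norm.

**Theorem 3.** *Suppose that $K$ of the patches are pairwise disjoint and that $d<KE/(K+1)$. Almost surely, the following hold.*

1. *For every $\beta>0$, each $f_0\in C^\beta(\Omega)$ equals $Tg$ for some $g\in C^\beta(\mathbb R^E)$ with $\|g\|_{C^\beta}\le C\|f_0\|_{C^\beta}$.*
2. *Let $k_g$ be Matérn with smoothness $\nu\ge\beta$, and let $\|f_0\|_{C^\beta}\le1$. At any points $t_1,\dots,t_N\in\Omega$, observe $f_0(t_n)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. If $f$ is drawn from the convolutional GP posterior given the images $\phi(t_n)$ and these observations, then*
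$$
\mathbb E\,\frac1N\sum_{n=1}^N\big(f(\phi(t_n))-f_0(t_n)\big)^2\le C\,N^{-2\beta/(2\nu+d)} .
$$

*The expectation is over the noise and the posterior draw. The constants may depend on $\phi$, $\beta$ and the model, but not on $f_0$, $N$ or the design.*

If $K\ge E$, the hypothesis covers every integer $d<E$. For $\nu=\beta$, the rate is the minimax rate for Hölder regression in $d$ dimensions [21]. Non-convolutional Matérn priors are known to attain this intrinsic rate on manifolds [22]. Here the convolutional constraint costs nothing in the exponent, even though the target is unrestricted.

*Proof of part 1.* We first show that almost surely
$$
\text{every }t\in\Omega\text{ is exposed in }\Omega\text{ through some }p\text{ for which }\mathrm D\pi_p(t)\text{ is injective.} \tag{3}
$$
If $t$ violates (3), choose for each of the $K$ disjoint patches $p$ one of the following reasons:

- (i) $\mathrm D\pi_p(t)v_p=0$ for a unit vector $v_p$;
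- (ii) $\pi_p(t)=\pi_q(t')$ for some $q$ and some $t'\ne t$;
- (iii) $\pi_p(t)=\pi_q(t)$ for some $q\ne p$.

Let these occur $K_1$, $K_2$ and $K_3$ times. Fix the reasons, the positions $q$, and which of the points $t'$ coincide. There are finitely many such patterns. The unknowns are $t$, the distinct points $t'$ and the vectors $v_p$. They range over a set of dimension at most $d+(K_1+K_2)d$.

The $K_1E$ equations of type (i) concern gradients of distinct pixels. They are independent of each other and of all equations between values.

Represent each equation between values by an arrow from $(t,p+a)$ to $(t',q+a)$ or $(t,q+a)$. There are no loops, and disjointness gives each vertex at most one outgoing arrow. The cycles of the underlying multigraph are therefore directed, pairwise disjoint and of length at least two. They use only arrows of type (iii), because an arrow of type (ii) ends at a vertex with no outgoing arrow. Deleting one arrow from each cycle leaves a forest with at least $K_2E+K_3E/2$ edges.

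The number of independent equations thus exceeds the dimension by at least
$$
(K_1+K_2)(E-d)+K_3E/2-d\ \ge\ K\min(E-d,E/2)-d\ >\ 0 .
$$
Claim 1, on the open set where the points are distinct and the vectors are non-zero, proves (3).

Now fix $t$, with $p$ as in (3). By the immersion theorem, there are open neighbourhoods $U$ of $t$ and $V\supset\pi_p(U)$, and a smooth map $r:V\to\mathbb R^d$, with $r\circ\pi_p$ the identity on $U$. The compact set
$$
F=\pi_p(\Omega\setminus U)\cup\bigcup_{q\ne p}\pi_q(\Omega)
$$
does not contain $\pi_p(t)$. Choose a non-negative $\chi\in C_c^\infty(V\setminus F)$ with $\chi(\pi_p(t))=1$. For any continuous $h$ on $\mathbb R^d$,
$$
T\big(w_p^{-1}\chi\cdot(h\circ r)\big)=(\chi\circ\pi_p)\,h\quad\text{on }\Omega .
$$

By compactness, finitely many triples $(p_i,r_i,\chi_i)$ give $\Psi=\sum_i\chi_i\circ\pi_{p_i}>0$ on $\Omega$. Let $\theta$ be a smooth cutoff, equal to one on $\Omega$ and compactly supported in $\{\Psi>0\}$. Extend $f_0$ to $\mathbb R^d$ with at most twice its norm, and set
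$$
h=\theta f_0/\Psi,\qquad g=\sum_iw_{p_i}^{-1}\chi_i\cdot(h\circ r_i).
$$
Then $Tg=f_0$. The construction uses only multiplication by, and composition with, fixed smooth maps on compact sets. These operations are bounded on $C^\beta$. ∎

Part 2 is proved in Appendix B.

### 3.4 Remarks

**MNIST and CIFAR-10 architectures.** The table gives the largest integer $d$ covered for two architectures from [1], with all weights non-zero.

| Image | Patch | One patch embeds ($2d<E$) | Theorem 2 | Theorem 3 | Never universal |
|---|---|---|---|---|---|
| $28\times28$ | $5\times5$ | 12 | 24 | 24 | $d\ge26$ |
| $32\times32\times3$ | $5\times5\times3$ | 37 | 74 | 72 | $d\ge76$ |

**Scope.** The positive results concern generic families. Real images with exactly repeated patches, such as blank backgrounds, need not be generic before deformation. The constants in Theorem 3 may also grow as $\varepsilon\to0$.

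When $D/2\le d<E$, a patch covers more than half of the image. The obstruction that we use in this case is a collision between latent points. It decides universality along $\phi$, but we do not decide universality on the set $\phi(\Omega)$ in that range.

## 4 Conclusion

On generic smooth families of images, with patches covering at most half an image, the capacity of a convolutional GP is governed by the patch size. Below that dimension, one shared patch function represents every continuous target exactly. With enough disjoint patches, it does so without losing smoothness or the minimax rate. At the critical dimension, success and failure both have positive probability, and above it some targets are always invisible. It would be useful to know how the constants in the learning rate depend on the weights, since these are what the marginal likelihood adjusts in practice.

## Appendix A: Universality can fail robustly at the critical dimension

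We prove Claim 5(3), so $d=E$. We build two disjoint latent regions, each of which can produce every sufficiently smooth signed density on a fixed box of patches, up to finitely many linear constraints. Producing the same density from both regions and subtracting gives an invisible function. The main estimate is of the kind used for transfer operators of expanding maps [23].

### A.1 Constructing the images

Let $Q=\prod_{a\in S}[-2^{-a},2^{-a}]$. For $z\in Q$, let $\mathbf x(z)$ be the image whose patch at position $0$ is $z$, and whose other pixels are zero. Every other position satisfies $q\ge1$, so
$$
\mathbf x(z)^{[q]}\in\tfrac12Q\qquad(q>0).
$$

Next we make all other patches move faster than patch $0$. Let $B=(j^c)_{j\in I,\,0\le c<E}$. Any $E$ of its rows form an invertible matrix. Write $B^{[q]}$ for the rows in $q+S$. For $\lambda>1$, put
$$
\Lambda=\operatorname{diag}(\lambda^a)_{a\in S},\qquad
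A=\operatorname{diag}(\lambda^j)_{j\in I}\,B\,(\Lambda B^{[0]})^{-1},\qquad
|z|_*=|\Lambda^{-1}z| .
$$
Then $A^{[q]}=\lambda^q\Lambda B^{[q]}(B^{[0]})^{-1}\Lambda^{-1}$. In particular $A^{[0]}$ is the identity. For large $\lambda$, the induced operator norms satisfy
$$
\|(A^{[q]})^{-1}\|_*=\lambda^{-q}\,\|B^{[0]}(B^{[q]})^{-1}\|<\tfrac12\qquad(q>0).
$$

Consider the affine maps $a_z(y)=\mathbf x(z)+A(y-z)$, for which $a_z(y)^{[0]}=y$. Choose $\delta>0$ so that $a_z(y)^{[q]}\in\operatorname{int}Q$ whenever $z\in Q$, $|y-z|\le2\delta$ and $q>0$. Cover $Q$ by open balls $V_1,\dots,V_J$ of radius $\delta$, with centres $z_j\in Q$. Choose $\psi_j\in C_c^\infty(V_j)$ with $0\le\psi_j\le1$ and $\sum_j\psi_j=1$ on $Q$.

Take $2J$ disjoint closed balls $U_{cj}\subset\operatorname{int}\Omega$, where $c\in\{1,2\}$. Let $b_{cj}$ be an affine bijection from $U_{cj}$ onto $\{|y-z_j|\le2\delta\}$. Choose a smooth $\phi_*$ that equals $a_{z_j}\circ b_{cj}$ on each $U_{cj}$.

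Every smooth $\phi$ that is sufficiently $C^1$-close to $\phi_*$ has the following properties on each $U_{cj}$:

- every $\pi_q$ is a diffeomorphism onto its image;
- $\pi_0(\operatorname{int}U_{cj})\supset\overline{V_j}$;
- for $q>0$, we have $\pi_q(U_{cj})\subset\operatorname{int}Q$, and $G_{cjq}=\pi_0\circ(\pi_q|_{U_{cj}})^{-1}$ satisfies $\|\mathrm DG_{cjq}\|_*\le\frac12$.

These follow from the inverse function theorem, since for $\phi_*$ all the maps are invertible and affine, and the inclusions and inequalities hold with a margin. Fix such a $\phi$.

### A.2 Constructing the invisible functions

Choose an integer $s\ge1$ with $J\|w\|_12^{-s}\le|w_0|/2$. Let $\mathcal B$ be the space of $s$ times continuously differentiable functions on $\mathbb R^E$ that vanish outside $Q$. Give it the norm $\|v\|_{\mathcal B}=\sup_z\|\mathrm D^sv(z)\|_*$, using the multilinear norm induced by $|\cdot|_*$. As $Q$ is bounded, this norm controls all lower derivatives and makes $\mathcal B$ a Banach space.

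Write $\|v\|_{s-1}$ for the supremum of the derivatives of order at most $s-1$. By Arzelà–Ascoli, the unit ball of $\mathcal B$ is precompact in this norm.

For $v\in\mathcal B$ and $c\in\{1,2\}$, define
$$
H_cv=\sum_j\mathbf 1_{U_{cj}}\,\big((\psi_jv)\circ\pi_0\big)\,|\det\mathrm D\pi_0|,
$$
$$
L_cv=\sum_j\sum_{q>0}w_q\,\mathbf 1_{\pi_q(U_{cj})}\,\big((\psi_jv)\circ G_{cjq}\big)\,|\det\mathrm DG_{cjq}| .
$$
Each summand is compactly supported in the interior of the set in its indicator. Hence $H_cv\in C(\Omega)$ and $L_cv\in\mathcal B$. Changing variables gives, for every continuous $g$ on $\mathbb R^E$,
$$
\int_\Omega(H_cv)\,(g\circ\pi_0)=\int vg,\qquad
\int_\Omega(H_cv)\,Tg=\int(w_0v+L_cv)\,g. \tag{4}
$$
The first identity shows that $H_c$ is injective.

Differentiate a summand of $L_cv$ exactly $s$ times, and abbreviate $G=G_{cjq}$. The only term containing $s$ derivatives of $v$ is
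$$
w_q\,\psi_j(G)\,|\det\mathrm DG|\;\mathrm D^sv(G)[\mathrm DG\,\cdot,\dots,\mathrm DG\,\cdot].
$$
Since $\|\mathrm DG\|_*\le\frac12$, we also have $|\det\mathrm DG|\le1$. This term therefore has norm at most $|w_q|2^{-s}\|v\|_{\mathcal B}$. Summing over $j$ and $q$ gives
$$
\|L_cv\|_{\mathcal B}\le\tfrac12|w_0|\,\|v\|_{\mathcal B}+C\|v\|_{s-1}.
$$
For every $\tau\in[0,1]$, it follows that
$$
\tfrac12|w_0|\,\|v\|_{\mathcal B}\le\|(w_0+\tau L_c)v\|_{\mathcal B}+C\|v\|_{s-1}.
$$

We now use two standard facts. First, a bounded operator that is bounded below up to a compact term has finite-dimensional kernel and closed range (Peetre's lemma). Second, the index is constant along a norm-continuous path of such semi-Fredholm operators [24, Section IV.5]. At $\tau=0$ the index is zero. So the ranges of $w_0+L_1$ and $w_0+L_2$ both have finite codimension in $\mathcal B$, and their intersection is infinite-dimensional.

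The pairs $(v_1,v_2)$ with $(w_0+L_1)v_1=(w_0+L_2)v_2$ therefore form an infinite-dimensional space. For each such pair, (4) shows that
$$
h=H_1v_1-H_2v_2
$$
is invisible. The two terms have disjoint supports and each $H_c$ is injective, so the map $(v_1,v_2)\mapsto h$ is injective. This proves Claim 5(3). ∎

## Appendix B: Posterior risk for Matérn patch kernels

We prove Theorem 3(2). The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-E/2}$, so the RKHS of $k_g$ is the Sobolev space $H^{\nu+E/2}(\mathbb R^E)$, with an equivalent norm. Since the maps $\pi_p$ are Lipschitz on $\Omega$, the patch set $Z$ can be covered by $O(\delta^{-d})$ balls of radius $\delta\le1$. Below, $\delta=2^{-J}$ for an integer $J\ge0$, and implied constants do not depend on $J$, $N$, $f_0$ or the design.

**Approximating the target.** Take $g$ from Theorem 3(1), so that $Tg=f_0$ and $\|g\|_{C^\beta}\lesssim1$. Choose $\eta\in C_c^\infty(\mathbb R^E)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put
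$$
g_j=g*\big(2^{jE}\eta(2^j\cdot)\big),\qquad\Delta_0=g_0,\qquad\Delta_j=g_j-g_{j-1}\quad(j\ge1).
$$
Taylor's theorem and the moment conditions give, for each multi-index $\alpha$,
$$
\|g_j-g\|_\infty\lesssim2^{-j\beta},\qquad\|\partial^\alpha\Delta_j\|_\infty\lesssim2^{j(|\alpha|-\beta)}.
$$

Let $\chi_j$ be a smooth cutoff that equals one on $Z$, is supported within distance $2^{-j}$ of $Z$, and satisfies $\|\partial^\alpha\chi_j\|_\infty\lesssim2^{j|\alpha|}$. Its support has volume $O(2^{-j(E-d)})$. The product rule gives
$$
\|\chi_j\Delta_j\|_{H^k}\lesssim2^{j(k-\beta-(E-d)/2)}
$$
for integers $k\ge0$, and interpolation extends this to real $k\ge0$.

The function $G=\sum_{j\le J}\chi_j\Delta_j$ agrees with $g_J$ on $Z$. Take $k=\nu+E/2$ and sum the geometric series, using $\nu-\beta+d/2>0$. We obtain
$$
\|TG-f_0\|_\infty\lesssim\delta^\beta,\qquad\|G\|_{H^{\nu+E/2}}^2\lesssim\delta^{2\beta-2\nu-d}. \tag{5}
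$$

**Eigenvalues of the kernel matrix.** Write a prior patch process $u\sim\mathcal{GP}(0,k_g)$ as $u_{\rm low}+u_{\rm high}$, splitting its spectrum at $|\omega|=1/\delta$. Fix an integer $r>\nu$. Integrating the spectral density gives
$$
\operatorname{Var}u_{\rm high}(z)\lesssim\delta^{2\nu},\qquad
\operatorname{Var}\partial^\alpha u_{\rm low}(z)\lesssim\delta^{2\nu-2r}\quad(|\alpha|=r).
$$
Partition $Z$ into $O(\delta^{-d})$ cells of diameter at most $2\delta$. On each cell, let $\tilde u$ be the Taylor polynomial of $u_{\rm low}$ of degree $r-1$ at a fixed point of the cell. The integral form of the remainder gives $\mathbb E(u(z)-\tilde u(z))^2\lesssim\delta^{2\nu}$, uniformly on $Z$.

The vector $\big(\sum_pw_p\tilde u(\pi_p(t_n))\big)_{n\le N}$ lies in a deterministic subspace of dimension $M\lesssim\delta^{-d}$. Its mean squared distance from $(Tu(t_n))_{n\le N}\sim\mathcal N(0,\mathbf K_{\mathbf{ff}})$ is $O(N\delta^{2\nu})$. Among subspaces of dimension $M$, the leading eigenspace minimises this mean squared distance. So the decreasing eigenvalues of $\mathbf K_{\mathbf{ff}}$ satisfy
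$$
\sum_{j>M}\lambda_j\lesssim N\delta^{2\nu}. \tag{6}
$$

**The risk.** Put $\mathbf A=\mathbf K_{\mathbf{ff}}(\mathbf K_{\mathbf{ff}}+\sigma^2\mathbf I)^{-1}$ and $\mathbf f_0=(f_0(t_n))_{n\le N}$. Given the observations $\mathbf y$, the posterior at the design points is $\mathcal N(\mathbf A\mathbf y,\sigma^2\mathbf A)$. The risk in the theorem is therefore
$$
\frac1N\Big(|\mathbf A\mathbf f_0-\mathbf f_0|^2+\sigma^2\operatorname{tr}\mathbf A^2+\sigma^2\operatorname{tr}\mathbf A\Big).
$$

The vector $\mathbf A\mathbf f_0$ lists the values of the RKHS function $h$ that minimises $\sum_n(h(t_n)-f_0(t_n))^2+\sigma^2\|h\|^2$. The RKHS norm of $TG$ is at most that of $G$. Comparing the minimiser with $TG$ and using (5) gives
$$
|\mathbf A\mathbf f_0-\mathbf f_0|^2\lesssim N\delta^{2\beta}+\delta^{2\beta-2\nu-d}.
$$
By (6),
$$
\operatorname{tr}\mathbf A^2\le\operatorname{tr}\mathbf A\le M+\sigma^{-2}\sum_{j>M}\lambda_j\lesssim\delta^{-d}+N\delta^{2\nu}.
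$$
Choose $J$ so that $\delta\asymp N^{-1/(2\nu+d)}$. Since $\beta\le\nu$, the risk is $O(\delta^{2\beta}+\delta^{2\nu})=O(N^{-2\beta/(2\nu+d)})$. ∎
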